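# Approximating Multicast Congestion to within poly(log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm, running in expected polynomial time, that approximates multicast congestion in simple undirected graphs on $n$ vertices to within a factor of $(\log\log n)^{O(1)}$, for any number of requests and terminals. The best previous ratio was $O(\log n/\log\log n)$. The algorithm repairs the overloads left by randomized rounding, after decomposing the graph along its small cuts.

## 1 The Problem

We are given a simple, connected, undirected graph $G=(V,E)$ on $n$ vertices and requests $S_1,\dots,S_m\subseteq V$. For each request we must choose a tree that contains its vertices, which are called terminals. The *congestion* of a solution is the largest number of trees sharing an edge, and $OPT$ is the least congestion possible.

Vempala and Vöcking [17] obtained congestion $O(\log k\cdot OPT+\log n)$ for requests with at most $k$ terminals. Carr and Vempala [5] improved this to $O(OPT+\log n)$ by decomposing a fractional solution into trees, and Baltz and Srivastav [3] gave fast algorithms. Sampling from the decomposition yields the ratio $O(\log n/\log\log n)$, as it does for paths [14]. To our knowledge this is the best ratio published for multicast congestion. Andrews et al. [2] showed that even two-terminal requests are hard to approximate within $\Omega(\log\log n/\log\log\log n)$, unless NP has randomized quasi-polynomial time algorithms.

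Our main result (Theorem 3) is an algorithm that achieves congestion
$$O\big((\log\log n)^{58}\cdot OPT\big).$$
The bound has no additive $\log n$ and does not depend on $k$ or $m$. Under the hardness assumption above, the best possible ratio is therefore $(\log\log n)^{\Theta(1)}$. We have not optimized the exponent.

The proof has two parts. Section 3 treats graphs in which every small cut has a small side. We grow a small tree around each terminal, sample paths that join these trees, and cut out the overloaded portions. Each gap is bridged by further random paths, which are repaired in the same way.

Sections 4 and 5 reduce general graphs to this case. Cutting along small cuts produces nested clusters, and traffic must be able to cross each of them. The nesting can be deep, so the crossing paths could accumulate on one edge. We show that they can be spread out, except where the graph has a row of bottlenecks, and that such a row can be rounded directly.

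Several ideas come from earlier work. The growing phase is a truncated form of the iterated rounding in [17]. Rounding short paths by the Local Lemma is a known technique; see [16]. Contracting well-linked sets of small boundary, and splitting them only when a flow fails, follow Andrews [1] and Chuzhoy [7]. Routing through expanders built by the cut-matching game is due to Rao and Zhou [15]. The choice between spreading paths and finding a row of bottlenecks is modelled on an argument of Bojańczyk and Pilipczuk [4] for graphs of bounded treewidth.

## 2 The Relaxation

Let $\delta(U)$ be the set of edges leaving $U$. We use the first relaxation of [17]. A *fractional solution of congestion $C\ge1$* is a vector $x\ge0$ with
$$\sum_{e\in\delta(U)}x_{te}\ge1\quad\text{whenever $U$ separates }S_t,\qquad\qquad \sum_t x_{te}\le C\quad\text{for all }e. \tag{1}$$
One with $C\le OPT$ can be found in polynomial time, provided some request has two or more terminals. Single-terminal requests are always given no edges.

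Put $\ell=\lceil\log_2n\rceil$ and $\lambda=\log_2\ell$. We may assume that $n$ exceeds a large constant. We will round in graphs obtained from $G$ by identifying vertices, keeping parallel edges and deleting loops. We call these graphs *contractions*. A fractional solution remains feasible under contraction.

A graph is *$\rho$-roundable* if we can turn every fractional solution of congestion $C$ on it into an integral one of congestion at most $\rho C$. All our statements are algorithmic. Randomized steps can be checked and repeated on failure, so they take expected polynomial time.

We use four known results.

**Fact 1** ([5], with the Steiner tree algorithm of [8]). *For each $t$ we can compute a distribution on polynomially many trees containing $S_t$, in which each edge $e$ has probability at most $2x_{te}$.*

By independent sampling, a graph with $Q$ edges has a solution of congestion $O(C+\log Q)$. Also, for any $R\subseteq S_t$, an Euler tour of the random tree gives a *tour* of $R$: an ordering of $R$ with a simple path between each two consecutive vertices. The expected number of these paths through $e$ is at most $4x_{te}$.

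**Fact 2** (swap rounding [6]). *Given a distribution on spanning trees of a multigraph, with edge marginals $z$, we can sample a spanning tree with the same marginals that contains each edge set $I$ with probability at most $\prod_{e\in I}z_e$.*

**Fact 3** (Räcke trees [13, 9]). *For a contraction $H$ of $G$ we can compute a rooted tree of depth at most $D=O(\ell)$, whose leaves are the vertices of $H$, with the following property. Identify each node $X$ with the set of leaves below it, and give the tree edge above $X$ capacity $|\delta(X)|$. Then every multicommodity demand that is feasible in the tree can be routed fractionally in $H$ with congestion $\alpha=O(\ell^4)$.*

**Fact 4** (cut-matching game [10], with [11, 14]). *Take an even number of points, at most $2B$, where $B\ge2$. There is an algorithm that proposes a bisection in each of $O(\log^2B)$ rounds, and receives an arbitrary perfect matching across it. With constant probability, every demand multigraph of maximum degree $d$ can then be routed integrally in the union of the matchings with congestion $O(d\log B)$.*

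Success in Fact 4 is certified by a uniform multicommodity flow, which is found by linear programming.

**Lemma 1.** *Suppose we can sample a collection of random edge sets, each of size $\ell^{O(1)}$. Suppose the expected number containing any edge is at most $C$, where $1\le C\le\ell^{O(1)}$. Then we can choose an outcome for each so that every edge lies in $O(C+\lambda)$ of them.*

*Proof.* Draw $\ell$ candidates for each set. With high probability every edge lies in $O(C\ell)$ candidates. Now choose one candidate for each set, uniformly and independently. For a large constant $a$, the load of an edge exceeds $a(C+\lambda)$ with probability at most $\ell^{-a}$. This event shares variables with $\ell^{O(1)}$ others, so the algorithmic Local Lemma [12] applies. □

## 3 Randomized Rounding with Repair

Call a graph *tame* if every cut with $s<\ell^{65}$ edges has a side incident with at most $\ell^5s$ edges. Contractions of tame graphs are tame. In this section we round a fractional solution on a tame contraction of $G$. By Fact 1 we may assume $C\le\ell$, so there are at most $\ell n^2$ nontrivial requests.

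Fix a Räcke tree and set
$$\alpha'=3D\alpha,\qquad A=\ell^4,\qquad h=2A^2\ell^5\alpha',\qquad \theta=\frac1{5A\alpha'},\qquad p=\frac{\theta}{100Dh^2\ell^4}.$$

**Growing the terminals.** Each request starts with its terminals as isolated components. A component is *small* if it has fewer than $h$ edges and misses a terminal of its request. In one phase, choose a representative terminal in every component. Each small component samples a tour of its request's representatives, takes a path of the tour at its own representative, and truncates it after $h$ edges. Lemma 1 fixes these choices with congestion $O(C+\lambda)$, and we add them to the solution.

The least number of terminals in a small component doubles in each phase. After $O(\lambda)$ phases none is left, and the congestion is $O((C+\lambda)\lambda)$. Discard the requests that are now connected. In each remaining component fix a representative and a *stub*, which is a connected subgraph with $h$ edges containing the representative.

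**Initial paths.** A tour is a spanning tree on the representatives, with paths as its edges. Applying Fact 2 to the distribution on tours gives each request a random set of *initial paths* connecting its components.

**Routes.** For each node $X$ of the Räcke tree we define a distribution $\pi_X$ on $X$. For a leaf there is only one choice. Otherwise, choose uniformly a pair $(X',e)$ with $X'$ a child of $X$ and $e\in\delta(X')$, and take the end of $e$ in $X'$. If $W_X$ is the number of these pairs, then $W_X\ge|\delta(X)|$, and $W_X\pi_X(Z)\le|\delta(Z)|$ for every proper descendant $Z$.

For each node $X$ with parent $Y$, create the demand $|\delta(X)|\cdot\pi_X\times\pi_Y$. By the two inequalities, these demands load the tree edge above $Z$ by at most $(2D+1)|\delta(Z)|$. Fact 3 therefore gives random simple paths $P_X$, with ends distributed as $\pi_X\times\pi_Y$, such that
$$\sum_X|\delta(X)|\Pr[e\in P_X]\le\alpha'\quad\text{for all }e. \tag{2}$$

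To draw a *route* between two vertices, sample a vertex from $\pi_X$, independently for each node $X$ on the tree path between them. Join consecutive samples by the appropriate $P_X$, conditioned on its ends. A route thus has at most $2D$ *pieces*. There is one for each $X$ separating its ends, and that piece has the law of $P_X$.

**Chains.** Cut every possible piece and initial path into *segments* of between $h$ and $2h$ edges. A path with fewer than $2h$ edges is a single segment. For an initial path, add the two stubs as a first and a last segment. We call the resulting sequences *chains*. The first and last segments are *end* segments, and the others are *inner*. For an inner segment $\sigma$, let $\sigma^+$ be its union with its two neighbors.

Define a measure $\mu$ on chains. An initial path gets its marginal probability. An outcome of $P_X$ gets its probability times $|\delta(X)|/\alpha'$. A segment inherits the measure of its chain. Each stub lies in chains of total measure at most 2, so (2) gives
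$$\sum_{\text{inner }\sigma\ni e}\mu(\sigma)\le 5C,\qquad\qquad\sum_{\sigma\ni e}\mu(\sigma)\le\ell^2. \tag{3}$$

For a tree node $X$, let $w_X(e)$ be the total measure of the inner segments $\sigma\ni e$ for which $\sigma^+$ meets $\delta(X)$. It measures the repair traffic across $\delta(X)$ that an overload of $e$ can cause. Extend $w_X$ additively to edge sets. By (3),
$$w_X(e)\le\ell^2,\qquad\qquad \sum_e w_X(e)\le6h\ell^2|\delta(X)|. \tag{4}$$

**Processing a chain.** Chains are drawn in *batches*. A batch is either the set of initial paths of one request or the set of pieces of one route. Each drawn chain is processed in four steps.

1. Independently for each inner segment $\sigma$ and node $X$, give $\sigma$ the *mark* $X$ with probability $p\,w_X(\sigma)$.
2. Scan the chain from its first segment. If a later segment shares a mark with the current one, jump to the last such segment. Otherwise move to the next segment. The visited segments are *live*.
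3. Let $\mathrm{load}(e)$ be the number of earlier batches with $e$ in a live inner segment. Call $e$ *hot* if $\mathrm{load}(e)\ge c$, where $c=O(C\lambda)$ is fixed below. *Keep* the end segments and the live inner segments that have no hot edge.
4. Create a *job* $(\sigma,\sigma')$ for every two consecutive kept segments that are not neighbors in the chain. The job *crosses* $Z$ if $\sigma\cup\sigma'$ has vertices both inside and outside $Z$. While two jobs $(\sigma_1,\sigma_2)$ and $(\sigma_3,\sigma_4)$ of the chain, in this order, cross a common node, replace them and all jobs between them by $(\sigma_1,\sigma_4)$.

A job crosses $Z$ exactly when the tree edge above $Z$ lies in the subtree spanned by the job's vertices. Two merged jobs have overlapping subtrees, so merging adds nothing to the set of crossed nodes. After step 4, each chain has at most one job crossing any given node. Every segment belongs to at most two jobs, and the segments of a job have at least $h$ edges.

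**The algorithm.** First process the initial batches. Then serve the jobs, including newly created ones, until none is left. To serve a job, draw and process $A$ independent routes, one at a time. The ends of each route are obtained by picking a uniformly random edge in each of the job's two segments and taking an endpoint.

Let $r_Z$ be $A$ times the sum, over all jobs created so far, of the probability that $Z$ separates the two random ends. We *abort* if, after some batch, an edge lies in more than $A$ drawn segments, or $r_Z>|\delta(Z)|/\alpha'$ for some $Z$.

The first rule bounds the number of jobs served by $2An^2$, so the process takes polynomial time. The second rule ensures:

$(*)$ *For each chain, the conditional probabilities of drawing it, summed over all batches processed, add up to at most its measure $\mu$.*

The purpose of the marks is to stop a single chain from having much influence on $w_X$. Call a mark $X$ on $\sigma$ *costly for $Z$* if the tree edge above $Z$ separates the node $X$ from some vertex of $\sigma$. Put $J=2\ell^2/p+4h\ell^2$.

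**Lemma 2.** *(a) For any chain and any $X$, the live inner segments have total $w_X$-weight at most $J$, except with probability $2e^{-\ell^2}$.*

*(b) For any $Z$, $\ \sum_{\omega}\mu(\omega)\Pr[\text{chain }\omega\text{ gets a mark costly for }Z]\le\theta|\delta(Z)|$.*

*Proof.* (a) Fix all marks other than $X$. Until it visits a segment marked $X$, the scan follows a fixed sequence. So the weight visited before that moment exceeds $\ell^2/p$ with probability at most $e^{-\ell^2}$. The scan then moves to, or beyond, the last segment marked $X$. The weight after that segment exceeds $\ell^2/p$ with probability at most $e^{-\ell^2}$. The two marked segments contribute at most $4h\ell^2$.

(b) Expand $w_X(\sigma)=\sum_\tau\mu(\tau)|\sigma\cap\tau|$, where $\tau$ ranges over the inner segments with $\tau^+$ meeting $\delta(X)$, and $|\sigma\cap\tau|$ counts common edges. For such $\tau$, the node $X$ lies on the tree path between two vertices of $\tau^+$. So if $\sigma$ and $\tau$ share an edge and the mark $X$ on $\sigma$ is costly for $Z$, then $\sigma$ or $\tau^+$ meets $\delta(Z)$.

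The segments $\sigma$ of the first kind have measure at most $\ell^2|\delta(Z)|$. The segments $\tau$ of the second kind have measure at most $3\ell^2|\delta(Z)|$. With one segment fixed, summing measure times intersection size over the other gives at most $2h\ell^2$. Finally, $\tau^+$ meets $\delta(X)$ for at most $12hD$ nodes $X$. The total is at most $96pDh^2\ell^4|\delta(Z)|\le\theta|\delta(Z)|$. □

**Lemma 3.** *With high probability the algorithm does not abort.*

*Proof.* Suppose that before each batch every possible marked chain is given a score in $[0,s]$, which may depend on the past. We claim that with probability at least $1-e^{-\ell^2}$, at all times,
$$\text{total score drawn}\ \le\ 2\,(\text{sum of conditional expected scores})+2Ds\ell^2. \tag{5}$$
Let $Y$ be the score of a batch divided by $2Ds$. Conditionally on the past, $\mathbb E e^Y\le e^{2\mathbb EY}$. For a route this holds because $Y\in[0,1]$. For an initial batch, average over the marks and expand the product over chains. All coefficients are nonnegative, so Fact 2 bounds it by its value for independent chains. Thus $\exp\sum(Y-2\mathbb EY)$ is a supermartingale, and the maximal inequality gives (5).

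We apply (5) and Lemma 2(a) polynomially many times, so we may assume that they always hold. We now check both abort conditions after an arbitrary batch.

*Edges.* Score a chain by the number of its segments containing $e$, which is at most 3. By $(*)$, (3) and (5), $e$ lies in at most $2\ell^2+6D\ell^2\le A$ segments.

*Small cuts.* If $|\delta(Z)|<\ell^{65}$, one side of the cut is incident with at most $\ell^5|\delta(Z)|$ edges. A route separated by $Z$ has an end on that side. Hence
$$r_Z\le A\cdot2A\cdot\ell^5|\delta(Z)|/h=|\delta(Z)|/\alpha'.$$

*Hot edges.* Let $\eta=1/(20C)$, and let $c$ be the least integer with $(1+\eta)^c\ge12h\ell^2/\theta$. Then $c=O(C\lambda)$. Consider
$$\Phi=\sum_e w_Z(e)(1+\eta)^{\min(\mathrm{load}(e),\,c)}.$$
Score a chain by $\eta$ times the sum of the current terms of $\Phi$ over its live inner edges, truncated at $J(1+\eta)^c$. By Lemma 2(a) the truncation affects no drawn chain. So the total score bounds the increase of $\Phi$.

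The terms of $\Phi$ never decrease. By $(*)$ and (3), the conditional expected scores therefore sum to at most $5C\eta\,\Phi=\Phi/4$. Now (4) and (5) give
$$\Phi\le6h\ell^2|\delta(Z)|+\Phi/2+2DJ\ell^2(1+\eta)^c.$$
It follows that the hot edges have $w_Z$-weight at most $\theta|\delta(Z)|+4DJ\ell^2$.

*Large cuts.* Suppose a chain has a job crossing $Z$. It then had one before merging. Between the two segments of that job, inclusive, some two consecutive live segments together have vertices on both sides of $\delta(Z)$. If they are not neighbors, they share a mark, and on one of them it is costly for $Z$. If they are neighbors, one of them, say $\sigma$, was not kept. Then $\sigma$ has a hot edge and $\sigma^+$ meets $\delta(Z)$.

Give score 1 to each marked chain that has such a mark or such a segment $\sigma$. The hot set only grows. So by $(*)$, Lemma 2(b) and the bound on hot edges, the conditional expected scores sum to at most $2\theta|\delta(Z)|+4DJ\ell^2$. By (5), at most $4\theta|\delta(Z)|+10DJ\ell^2$ jobs cross $Z$.

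Our parameters give $10DJ\ell^2/\theta=O(\ell^{64})$. Hence, if $|\delta(Z)|\ge\ell^{65}$, then $r_Z\le5A\theta|\delta(Z)|=|\delta(Z)|/\alpha'$. □

**Theorem 1.** *Tame contractions of $G$ are $O(\lambda^2)$-roundable.*

*Proof.* Run the algorithm, and then select one of the $A$ routes of every job. The end segments of a route contain at most $8Dh$ edges. Under a uniform selection, they give each edge expected load at most 1. Lemma 1 makes the selection so that these segments have congestion $O(\lambda)$.

Give each request its edges from the growing phase, the kept inner segments of all chains descending from it, and the end segments of its selected routes. An edge lies in kept inner segments of at most $c$ batches. The congestion is therefore $O((C+\lambda)\lambda)$.

Consider a chain that is initial or belongs to a selected route. All its kept segments are in the solution. Each of its jobs has a selected route that was drawn later. By backward induction over the batches, its first and last segments are connected. Applied to the initial chains, this shows that every request is connected. □

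## 4 Small Cuts

Let $X$ be a vertex set in a contraction $H$ of $G$. The edges of $\delta(X)$ are its *ports*. A path in $H[X]$ joins two ports if it joins their ends in $X$.

A connected set $X$ is a *$\beta$-router* if we can route every demand multigraph of maximum degree $d$ on its ports, integrally in $H[X]$, with congestion at most $\beta d$. Several sets are *jointly* a $\beta$-router if this can be done for all of them at once with total congestion at most $\beta d$.

The *torso* of $X$ with respect to a partition of $X$ is obtained by contracting each part, and contracting the complement of $X$, if it is nonempty, to a vertex $o$. In a laminar family, the torso of a non-singleton member is taken with respect to its children.

**Lemma 4.** *Let a laminar family contain $V(H)$ and all singletons. If all its torsos are $\rho$-roundable and its members are jointly a $\beta$-router, then $H$ is $(1+4\beta)\rho$-roundable.*

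*Proof.* Round the image of the fractional solution in each torso, obtaining trees. In the torso of $X$, retain the chosen edges that run between children of $X$. Let $P_t(X)$ be the set of ports of $X$ that request $t$ uses in the torso of $X$ or of its parent. Join the ports of $P_t(X)$ consecutively inside $X$. These demands have degree at most $4\rho C$, which gives the congestion bound.

We show by induction that the edges given to $t$ inside $X$ connect $S_t\cap X$ and $P_t(X)$. By the hypothesis, each child of $X$ behaves as a single vertex for the tree of $t$ in the torso of $X$. If this tree avoids $o$, then $S_t\subseteq X$ and $P_t(X)$ is empty, and the tree connects $S_t$. Otherwise it joins each terminal in $X$ to a port in $P_t(X)$, and these ports are joined to each other. □

A *split* of a set divides it into two nonempty sides. We write $a\le b$ for the numbers of its ports on the two sides, and $s$ for the number of edges between them. The split is *$\gamma$-sparse* if $s\le\gamma a$. For $\gamma\le1$, neither side has more ports than the original set. Routing a matching across a split shows that
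$$a\le\beta s\quad\text{for every split of a $\beta$-router.} \tag{6}$$

The next lemma is the standard well-linked decomposition (cf. [7]).

**Lemma 5.** *Let $U\ne V(H)$ have at most $B$ ports, where $B\ge2$. By a sequence of $\frac12$-sparse splits we can partition $U$ into $O(\log^4B)$-routers, with at most $|\delta(U)|$ edges between the parts.*

*Proof.* Let $\gamma=1/(6\log_2B)$. Split disconnected parts into components. In a connected part, play the game of Fact 4 on two copies of each port. Answer each bisection by an integral flow with edge capacities $\lceil2/\gamma\rceil$. If there is no such flow, a minimum cut is a $\gamma$-sparse split, which we make. Otherwise the matchings are embedded with congestion $O(\log^3B)$, and the part is a router.

Consider the sum of $|\delta(W)|\log_2|\delta(W)|$ over the parts $W$. In a split, $a+s\le\frac23(a+b)$. So the sum falls by at least $a/2-2s\log_2B\ge s\log_2B$. It starts at no more than $|\delta(U)|\log_2B$ and stays nonnegative. □

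Put $K=\ell^{70}$. From now on, $\beta=O(\lambda^4)$ is an integer bound given by Lemma 5 for $B=3K$. A *cluster* is a singleton, or a $\beta$-router with at most $3K$ ports.

**Lemma 6.** *(a) For any vertex $r$ of $H$, we can partition $X=V(H)\setminus\{r\}$ into clusters so that the torso is tame.*

*(b) Let $X$ be $V$ or a non-singleton cluster of $G$. We can partition $X$ into clusters so that the torso is tame, and each non-singleton part has at most $|X|/2$ vertices or fewer than $|\delta(X)|/2$ ports.*

We call the partition in (b) the *basic partition* of $X$.

*Proof.* In (a), call $U\subseteq X$ *eligible* if $|\delta(U)|\le K$. In (b), call it eligible if $|\delta(U)|<|\delta(X)|/2$, or if $|U|\le|X|/2$ and $|\delta(U)|\le3K$.

Start with singletons. To *test* an eligible union $U$ of parts, check whether it spans more than $|\delta(U)|$ edges of the torso. If it does, repartition it by Lemma 5. The new parts are eligible, and the torso loses an edge.

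Compute a Räcke tree of the torso, and consider each tree edge of capacity $s\le K$. It divides $X$ into $U$ and $U'$, where $U$ is a side without $o$. In (a), or if $s<|\delta(X)|/2$, test $U$. Otherwise $|\delta(X)|\le2s$, so both sets have at most $3s$ ports, and we test the one with fewer vertices. After any change, start again with a new tree. When no test causes a change, each such tree edge has a *light* side, incident with at most $8s$ torso edges.

Now take any cut of the torso with $s<\ell^{65}$ edges. By Fact 3, the maximum flow in the tree between its two sides is at most $\alpha s\le K$. So the sides are separated by tree edges of total capacity at most $\alpha s$. The vertices outside all light sides of these edges lie on one side of the cut. The other side is therefore incident with at most $8\alpha s\le\ell^5s$ edges. □

Iterating basic partitions gives tame torsos, but too many levels for their routers to be used together. To get around this we need to round a row of bottlenecks.

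Consider $N$ directed paths of congestion at most $u$ in some graph. A *separation at $y$* partitions the vertices into $L$, $\{y\}$ and $R$. Its *cost* is
$$u\,|E(L,R)|+\#\{\text{paths starting in }R\}+\#\{\text{paths ending in }L\}.$$
The same definition applies with a vertex set in place of $y$.

**Lemma 7.** *Let $\Gamma$ have distinct special vertices $o,y_1,\dots,y_q$, and let $\Gamma-o$ contain $N\ge1$ simple directed paths of congestion at most $u$. Suppose $\Gamma-o$ has a separation of cost less than $N/10$ at every $y_i$. If identifying all special vertices gives a $\rho$-roundable graph, where $\rho\ge1$, then $\Gamma$ is $O(\rho)$-roundable.*

*Proof.* For each $i$, compute a cheapest separation $(L_i,y_i,R_i)$ with $L_i$ minimal. A path is *clean for $i$* if it starts outside $R_i$, ends outside $L_i$, and avoids $E(L_i,R_i)$. More than $0.9N$ paths are clean for $i$. Such a path passes through $y_i$, lying in $L_i$ before it and in $R_i$ after it.

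Any three indices have a common clean path. So we can renumber to get $y_i\in L_j$ and $y_j\in R_i$ for all $i<j$. Then $(L_i\cap L_j,\,y_i,\,R_i\cup R_j)$ and $(L_i\cup L_j,\,y_j,\,R_i\cap R_j)$ are separations. By submodularity, their total cost is at most that of the original two. Minimality gives $L_i\subseteq L_j$.

Hence the graphs $\Gamma_i$ induced by $(R_i\cap L_{i+1})\cup\{y_i,y_{i+1}\}$ are edge-disjoint. Let $f_i$ be the maximum number of edge-disjoint paths from $y_i$ to $y_{i+1}$ in $\Gamma_i$. The clean paths show that $f_i\ge0.8N/u$. Consequently
$$|E(L_i,R_i)|+|E(L_{i+1},R_{i+1})|\le f_i/4. \tag{7}$$

Given a fractional solution, first round it with the special vertices identified. In $\Gamma$, the resulting edge set $F_t$ either connects $S_t$ or joins each terminal to a special vertex. In the second case it remains to connect the set $S_t'$ of these special vertices. The vectors $x_t+\mathbf 1_{F_t}$ form a fractional solution for the requests $S_t'$, of congestion $C'=(\rho+1)C$.

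Take the random tour of $S_t'$ and cut its paths at all special vertices. This gives each request a weighted family of paths between special vertices, with no special vertex in their interiors. The total congestion is at most $4C'$. For request $t$, weight at least 1 leaves any set of special vertices that separates $S_t'$.

Let $a_t(i)$ be the weight of the paths of $t$ from $\{y_1,\dots,y_i\}$ to $\{y_{i+1},\dots,y_q\}$. Such a path either uses an edge counted in (7), or joins $y_i$ to $y_{i+1}$ inside $\Gamma_i$. Thus $\sum_ta_t(i)\le5C'f_i$. Whenever $a_t(i)\ge1/3$, give request $t$ a path from $y_i$ to $y_{i+1}$ in $\Gamma_i$. This can be done with congestion $\lceil15C'\rceil$.

For each $t$, these paths join the $y_i$ into maximal intervals. Consider an interval containing some, but not all, of $S_t'$. It sends weight less than $2/3$ to the other $y_i$, and so at least $1/3$ to $o$. Tripling the weights gives a unit flow from each such interval to $o$, with total congestion at most $12C'$. These flows share a sink, so they can be made integral with congestion $\lceil12C'\rceil$. All requests are now connected. □

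An *$(N,u)$-linkage* in a cluster $X$ consists of $N$ directed walks in $G[X]$ from ports to ports. Each edge may be traversed at most $u$ times, and each port may hold at most $u$ starts and ends in total. A *visit* to a set is a maximal subwalk inside it. *Rerouting* a linkage preserves its starts and its ends, but may pair them differently.

**Theorem 2.** *Let a non-singleton cluster $X$ of $G$ carry an $(N,u)$-linkage, with $N\ge2$ and $u=O(\lambda^5)$. We can partition $X$ into clusters and reroute to an $(N,u+1)$-linkage so that the torso is $O(\lambda^{39})$-roundable and each non-singleton part receives at most $\kappa=\lfloor(1-\frac1{10\beta})N\rfloor$ visits.*

*Proof.* **The procedure.** Start with the partition $\{X\}$. In $G[X]$ with the parts contracted, look for an acyclic integral flow from the starts to the ends. Use capacity $u$ on edges and vertex capacity $\kappa$ on non-singleton parts.

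Suppose there is no such flow. A minimum cut contains at least one part, because the linkage respects the edge capacities. It contains at most one, because $2\kappa\ge N$. Call this part $Y$ a *hub*. The rest of the cut gives a separation of $G[X]$ at $Y$ of cost at most
$$N-1-\kappa<N/(10\beta). \tag{8}$$
Replace $Y$ by its basic partition, and repeat.

Suppose the flow exists. Inside each part, try to link its entries to its exits by an integral flow with edge capacities $u+1$. If this succeeds everywhere, stop: we have the required linkage. Otherwise some part has a split with $(u+1)s<ua$, since each port carries at most $u$ units. Make this split, apply Lemma 5 to both sides, and repeat.

Every step refines the partition, so the procedure stops. It remains to round the final torso.

**Blocks and fragments.** A *block* is $X$ or a part of the basic partition of a hub. The splits divide each block into *fragments*, each of which is a hub or a final part. The first step makes $X$ itself a hub. By Lemma 6(b), blocks are nested to depth at most $D'=O(\ell\lambda)$.

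All splits are $(1-\varepsilon)$-sparse for $\varepsilon=1/(u+1)$. Let $\nu=\lceil(2/\varepsilon)\ln(2/\varepsilon)\rceil$. Normalizing a split to $a+b=1$, we have
$$(a+s)^\nu+(b+s)^\nu\le2a(1-\varepsilon/2)^\nu+(1-\varepsilon a)\le1.$$
So the sum of the $\nu$th powers of the port counts never increases. The fragments of a non-singleton block therefore have at most $Q=(3K)^\nu$ ports in total, and $\log Q=O(\lambda^7)$.

Call a block *active* if one of its fragments is a hub. The *atoms* are the inactive blocks and the non-hub fragments of active blocks. They are clusters, and they partition $X$. Let $\Gamma$ be the torso of $X$ with respect to the inclusion-minimal hubs and the atoms outside them. Let $\Gamma_0$ be obtained by identifying $o$ and the minimal hubs to one vertex $r$.

**Rounding in $\Gamma_0$.** Divide the vertices other than $r$ into *classes*. The inactive blocks in the basic partition of one hub form a class. Every other atom is a class by itself. An edge between two classes is a port of a fragment of an active block: it either leaves a non-hub fragment of such a block, or leaves a hub.

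Let $W$ be any set of vertices of $\Gamma_0-r$. An active block is connected and contains a minimal hub. So if it meets $W$, it contains an edge of $\delta(W)$. Hence $W$ meets at most $D'|\delta(W)|$ active blocks, and it spans at most $QD'|\delta(W)|$ edges between classes.

Apply Lemma 6(a) to $\Gamma_0$. Intersect each non-singleton part $W$ with the classes. The intersections have at most $B=3K(1+2QD')$ ports in total. Divide them into routers by Lemma 5. After adding the singletons, we have a laminar family with three kinds of torsos.

- The top torso is tame.
- The torso of a part $W$ has at most $2B$ edges, so it is $O(\log B)$-roundable.
- The torso of a router inside a class is a contraction of the torso of a basic partition, so it is tame.

The members are jointly an $O(\log^4B)$-router, and $\log B=O(\lambda^7)$. By Theorem 1 and Lemma 4, $\Gamma_0$ is $O(\lambda^{35})$-roundable.

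**Rounding in $\Gamma$.** Project the original linkage to $\Gamma-o$ and shorten its walks to simple paths. The separation (8) at a minimal hub may split other clusters that are vertices of $\Gamma$. For each of them, move the side with fewer ports over to the other side. This removes cost $us$ and adds at most $ua\le\beta us$, by (6).

Altogether the cost grows by a factor of at most $\beta$, so it stays below $N/10$. By Lemma 7, $\Gamma$ is $O(\lambda^{35})$-roundable.

**The final torso.** Two more levels lead from $\Gamma$ to the final partition. The minimal hubs are divided by their basic partitions, which have tame torsos. The non-singleton inactive blocks are divided into fragments, which gives torsos with at most $Q$ edges. All sets involved are clusters, and routers remain routers when subsets of them are contracted. Lemma 4 now costs a further factor $O(\beta)=O(\lambda^4)$. □

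## 5 The Approximation Guarantee

We use Theorem 2 to build the routers of all levels together. Each cluster passes only a few connections down to each child, however many levels lie above it.

**Lemma 8.** *We can construct a laminar family containing $V$ and all singletons, whose torsos are $O(\lambda^{50})$-roundable and whose members are jointly an $O(\lambda^8)$-router.*

*Proof.* We first describe how to *thin* a linkage with $u=O(\lambda^4)$, given a partition into clusters. The visits to a non-singleton part form a linkage in that part, with at most $3Ku$ walks. Apply Theorem 2 to it, and continue recursively in every non-singleton part with at least two visits.

After $T=O(\beta\log(Ku))=O(\lambda^5)$ levels, each non-singleton part has at most one visit, and the congestion is at most $u+T$. Entries and exits are preserved in every step. So the subwalks reassemble into a rerouting of the original linkage, together with closed walks that we discard.

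Let $g=O(\lambda^2)$ be the number of rounds in Fact 4 for $B=3K$. The children of $V$ are given by its basic partition. We process the other non-singleton members $X$ from the top down. Each receives from its parent at most $g+1$ pairs of ports, to be joined inside $X$. The children of $V$ receive none.

Start with the partition $\{X\}$ and refine it as follows.

1. Join all ends of the received pairs to one fixed port, by arbitrary paths in $G[X]$. This is a linkage with $u\le4(g+1)$. Thin it. All walks still end at the fixed port, so two of them join each pair.
2. Play the game of Fact 4 on two copies of each port of $X$. In each round, use the router $X$ to get a linkage across the bisection with $u\le2\beta$. Thin it, starting from the current partition, and answer with the resulting matching. If the game fails, restart the processing of $X$.
3. Apply the basic partition to each non-singleton part. The resulting parts are the children of $X$.

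Consider one of these $g+1$ linkages. When its thinning ended, it visited each non-singleton part $Z$ at most once. Replace that visit by a walk in $Z$, with the same ends, that visits each child of $X$ at most once. This is possible because $Z$ and the children are connected.

Each non-singleton child now has at most $g+1$ visits in total. Delete these visits and pass their pairs of ports to the child, which will supply one walk for each.

Every edge of $G$ runs between two children of exactly one member $X$. The linkages of $X$ traverse it $O((g+1)\lambda^5)=O(\lambda^7)$ times. Each of their walks is used at most once, either for a matching edge of $X$ or for a received pair. Hence the matchings of all members are embedded, each inside its own set, with total congestion $O(\lambda^7)$. By Fact 4 the members are jointly an $O(\lambda^8)$-router.

Finally, the children of $X$ were reached by at most $(g+1)T+1=O(\lambda^7)$ levels of refinement. Each level has $O(\lambda^{39})$-roundable torsos and consists of disjoint $\beta$-routers. The intermediate clusters are thus jointly an $O(\lambda^{11})$-router. Lemma 4, applied within the torso of $X$, shows that this torso is $O(\lambda^{50})$-roundable.

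Step 3 makes every child a proper subset of its parent. So fewer than $n$ members are processed, and the construction takes expected polynomial time. □

**Theorem 3.** *Given a simple connected undirected graph on $n$ vertices, arbitrary multicast requests, and a solution of (1) with congestion $C\ge1$, one can find in expected polynomial time a tree for each request so that the congestion is*
$$O\big(\min\{\,C\,(\log\log n)^{58},\ C+\log n\,\}\big).$$
*In particular, multicast congestion can be approximated to within a factor of $O((\log\log n)^{58})$.*

*Proof.* By Lemmas 4 and 8, $G$ is $O(\lambda^{58})$-roundable. The second bound is that of Carr and Vempala (Fact 1), and we output the better of the two solutions. For the last statement, solve (1) to get $C\le OPT$; the case $OPT=0$ is trivial. □

## 6 Open questions

The exponent 58 is far from the lower bound of [2]. Is there an $O(\log\log n)$-approximation for requests of arbitrary size?

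It would also be interesting to combine the two bounds of Theorem 3 into $O(OPT)+(\log\log n)^{O(1)}$. Our argument does not give this, because both the threshold for hot edges and the routers multiply $C$ by a growing factor.
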